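\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\BwK}{\texttt{BwK}}
\newcommand{\SemiBwK}{\texttt{SemiBwK}}
\newcommand{\Alg}{\texttt{LocalSemiBwK}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\rew}{\mathtt{rew}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\title{Combinatorial Semi-Bandits with Knapsacks:\\
Tight Regret Bounds with a Local Budget Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of \emph{combinatorial semi-bandits with knapsacks} up to a constant factor. Suppose there are $n$ atoms, the smallest budget is $B$, each resource is used by at most $s$ atoms, and each atom uses at most $\Delta$ resources. For every downward-closed action set, including every matroid, we achieve regret
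$O(\sqrt{n\,\OPT}+\OPT\sqrt{s\ln(2\Delta)/B})$.
So the fraction of the optimum lost to the budgets does not grow with the number of atoms, the number of resources or the time horizon. The algorithm does not know $s$, $\Delta$ or $\OPT$, and works for all budgets. For arbitrary action sets the same bound holds with the number of resources in place of $\Delta$. We prove matching lower bounds in both cases.
\end{abstract}

\section{Introduction}

A bandit algorithm learns about its actions only by trying them. In many applications each trial also depletes some supplies, and an action is a bundle of many small decisions, such as one price for each product in a store. \emph{Combinatorial semi-bandits with knapsacks} (\SemiBwK), introduced by \citet{SS18}, model both features. In each of $T$ rounds the algorithm picks a feasible subset of $n$ \emph{atoms}. Every chosen atom yields a random reward and consumes random amounts of $d$ budgeted resources, and these outcomes are observed. Play ends when a budget is exceeded. Regret is measured against $\OPT$, the expected reward of the best policy that knows the outcome distribution. When actions are single atoms, this is \emph{bandits with knapsacks} (\BwK) \citep{BKS18}.

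The main theorem of \citet{SS18} bounds regret by
\begin{align}\label{eq:old}
O(\log(ndT))\,\sqrt n\,\left(\OPT/\sqrt B+\sqrt{T+\OPT}\right),
\end{align}
where $B$ is the smallest budget. It requires $B\ge\tilde\Omega(n+\sqrt{nT})$ and an action set with a negatively correlated rounding scheme, such as a matroid. For a store, this means that the stock of \emph{each} product must exceed the size of the \emph{whole} catalogue, and must also grow with the number of customers.

\xhdr{Our contributions.}
We show that the cost of the budgets depends only on local quantities. Suppose each resource is used by at most $s\le n$ atoms and each atom uses at most $\Delta\le d$ resources. For every downward-closed action set and every budget, our algorithm has expected regret
\begin{align}\label{eq:new}
O\left(\sqrt{n\,\OPT}+\OPT\sqrt{s\ln(2\Delta)/B}\right).
\end{align}
The hidden constant is absolute. The algorithm is not told $\OPT$, $s$, $\Delta$, or which atoms use which resources. It runs in polynomial time given linear optimization over the action set. For an arbitrary action set we obtain \eqref{eq:new} with $d$ in place of $\Delta$ (Theorem~\ref{thm:main}).

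Compared with \eqref{eq:old}, the budget term shrinks by a factor of $\sqrt{n/s}$. The $\sqrt{nT}$ term is gone, as are all logarithms of $n$ and $T$, and both assumptions are removed. For example, in dynamic assortment with $d$ products, regret drops from $\tilde O(d\sqrt{dB}+\sqrt{dT})$ to $O(d\sqrt B)$.

Bound \eqref{eq:new} is optimal up to a constant factor, already for cardinality constraints (Theorem~\ref{thm:LB}). This holds for all $n\ge s\ge2$, all $\Delta$, all upper bounds $V\ge1$ on $\OPT$, and all budgets above an absolute constant. Taking $s=n$ and $\Delta=d$, the minimax regret in the original parameters is
\[ \Theta\left(\min\left\{V,\ \sqrt{nV}+V\sqrt{n\ln(2d)/B}\right\}\right). \]
We also show that downward closure matters: without it, $\ln(2d)$ is necessary even if $\Delta=1$.

\xhdr{Challenges and techniques.}
The usual analysis conditions on all confidence intervals being valid and on no resource running out. The union bound behind this event already costs a factor that is absent from \eqref{eq:new}. In a large sparse instance, we must accept that some estimates are wrong and some resources are spent too fast, and keep the damage local.

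We pace consumption with the optimistic linear constraints of \citet{AD14}, also used by \citet{SS18}, and make three changes. First, our confidence intervals are narrow and may fail; we bound moments of the \emph{size} of the failure. This idea comes from the MOSS algorithm of \citet{AB09}. We use a different radius, and tune it by the order in which atom--resource pairs are discovered, which gives adaptivity to $s$ and $\Delta$. Second, when a resource runs low we suspend only the atoms seen to use it. Third, we give no bonus to an atom that has earned nothing, since the usual bonus of $1/N$ after $N$ trials sums to $\log T$. Such atoms are explored by a log-barrier instead. This device is from contextual bandits \citep{AL99,AHK14,FGMZ20}, and was applied to semi-bandit marginals by \citet{QZ26}. A fixed-point rule sets its weight without knowledge of $\OPT$.

\xhdr{Solving \SemiBwK{} using prior work.}
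Two later papers remove the matroid assumption from \eqref{eq:old}, with the outcomes of an action normalized to $[0,1]$. \citet{ISSS22} obtain regret $\tilde O((T/B)\sqrt{nT})$ by a primal--dual reduction. \citet{SS21} use a confidence-sum analysis, which gives bounds proportional to $\sqrt T\,(1+\OPT/B)$. Both guarantees need $B\gg\sqrt T$ to be nontrivial, and neither improves when $s\ll n$. For single-atom actions, \citet{BKS18} achieve $\tilde O(\sqrt{n\,\OPT}+\OPT\sqrt{n/B})$ and prove a lower bound of the same form, with one resource used by all atoms. Our bound improves their upper bound as well.

\xhdr{Related work.}
Without resources, and with actions of size at most $k$, the optimal regret is $\tilde\Theta(\sqrt{knT})$ \citep{KWAS15}. Mirror descent removes the logarithms \citep{ABL14}, and a variant of MOSS removes $\log T$ \citep{YWLL25}. \citet{Neu15} bounds regret in terms of the loss of the best action, up to logarithms. \citet{LXWF22} study semi-bandits with long-term linear constraints, and obtain gap-dependent logarithmic bounds and $\tilde O(\sqrt T)$ bounds. The closest precedent for our dependence on $\Delta$ is \citet{KRTV14}, who obtain competitive ratio $1-O(\sqrt{\log(2\Delta)/B})$ for random-order packing LPs. There, consumption is seen before the decision, so $s$ plays no role.

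\xhdr{Discussion.}
Our guarantees hold in expectation, and we have not optimized constants or running time. The lower bound chooses the horizon, and uses actions of up to $s/2$ atoms with correlated consumption. It does not exclude better bounds when $s=1$, or under further restrictions on the horizon, the action size or the correlations.

\section{Our model and preliminaries}\label{sec:prelims}

We use the model of \citet{SS18}. The algorithm knows a set $\mA$ of $n$ atoms, an action set $\mF\subseteq2^{\mA}$, a horizon $T$ and budgets $B_1,\dots,B_d>0$. Let $B=\min_jB_j$. In round $t$ the algorithm picks $S_t\in\mF$. Then an \emph{outcome matrix} of rewards $\mu_t(a)\in[0,1]$ and consumptions $C_t(a,j)\in[0,1]$ is drawn from a fixed unknown distribution, independently of the past. Its entries may be arbitrarily correlated. The algorithm observes the entries of the atoms in $S_t$, earns $\sum_{a\in S_t}\mu_t(a)$, and consumes $\sum_{a\in S_t}C_t(a,j)$ of each resource $j$.

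Let $\chi_t(j)$ be the total consumption of $j$ in rounds $1,\dots,t$. If $\chi_t(j)>B_j$ for some $j$, play ends and the reward of round $t$ is forfeited. We write $\tau\le T$ for the last round played and $\rew$ for the total reward. $\OPT$ is the supremum of $\E[\rew]$ over policies that know the distribution, and regret is $\OPT-\E[\rew]$. The means $\mu(a)$ and $C(a,j)$ form vectors $\vec\mu$ and $\vec C(j)$ indexed by atoms.

\xhdr{Combinatorial constraints.}
We assume $\emptyset\in\mF$. This loses no generality. An algorithm can simulate the empty action by advancing its own clock without playing, and can play arbitrarily once that clock passes $T$; also, adding $\emptyset$ does not decrease $\OPT$. Let $\mP\subseteq[0,1]^n$ be the convex hull of the indicator vectors of the actions. We call $\mF$ \emph{downward-closed} if every subset of an action is an action. In that case $\vec0\le\vec z\le\vec x\in\mP$ implies $\vec z\in\mP$.

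\xhdr{Local parameters.}
Atom $a$ \emph{uses} resource $j$ if $C(a,j)>0$; otherwise $C_t(a,j)=0$ almost surely. Let $\Gamma(a)$ be the set of resources used by $a$, and let $s_j$ be the number of atoms that use $j$. Put
\[ s=\max_js_j,\qquad \Delta=\max\{1,\ \max_a|\Gamma(a)|\},\qquad
\gamma=\max_j\ s_j/B_j\ \le\ s/B. \]

\xhdr{Probabilistic tools.}
Write $u_+=\max(u,0)$ and $\|X\|_p=(\E|X|^p)^{1/p}$. Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration, with conditional means $m_1,m_2,\dots$. By convexity,
$\exp\sum_{u\le t}(\theta X_u-(e^\theta-1)m_u)$
is a supermartingale for each real $\theta$. For $\theta\in(0,1]$ we have $e^\theta-1\le\theta(1+\theta)$. So by Ville's inequality the supremum below exceeds $r$ with probability at most $e^{-\theta r}$, and
\begin{align}\label{eq:ville}
\Big\|\,\sup_{t\ge0}\ \sum_{u\le t}\big(X_u-(1+\theta)m_u\big)\Big\|_p\le p/\theta\qquad(p\ge1).
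\end{align}
Now let the $X_u$ be i.i.d.\ with mean $\nu>0$, and let $Z_N=X_1+\dots+X_N$. Ville's inequality with $e^\theta=1/(1-\delta)$ gives, for $\delta\in(0,1)$ and $\sigma>0$,
\begin{align}\label{eq:upper}
\Pr\left[\exists N\ge1:\ Z_N\ge\sigma,\ \nu N\le(1-\delta)Z_N\right]\le e^{-\sigma\varphi(\delta)},
\qquad\varphi(\delta):=\ln\tfrac1{1-\delta}-\delta\ge\delta^2/2.
\end{align}
For $\delta\ge1$ this event is empty. We also use the Chernoff bound
\begin{align}\label{eq:lower}
\Pr[Z_N\le\nu N-r]\le e^{-r^2/(2\nu N)}\qquad(r\ge0).
\end{align}

\begin{claim}\label{cl:max}
If finitely many random variables $X_i\ge0$ satisfy $\|X_i\|_{2+\ln i}\le b$ for $i=1,2,\dots$, then $\E[\max_iX_i]\le8b$.
\end{claim}
\begin{proof}
For $y\ge e^2$, Markov's inequality gives $\Pr[\max_iX_i>yb]\le\sum_iy^{-2-\ln i}\le2y^{-2}$. Integrate over $y$.
\end{proof}

\xhdr{Confidence radius.}
Given $N\ge1$ observations with sum $Z$ and a parameter $h>0$, define
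\begin{align}\label{eq:UL}
U(Z,N;h)=\min\left\{1,\ \frac{Z+\sqrt h\,Z^{1/4}}N\right\},\qquad
L(Z,N;h)=\frac{(Z-\sqrt h\,Z^{1/4})_+}N.
\end{align}
Both are $0$ if $N=0$. Note that $U$ is nondecreasing in $h$ and $U/h$ is nonincreasing in $h$. The margin $\sqrt h\,Z^{1/4}$ exceeds the typical deviation $\sqrt Z$ only while $Z\le h^2$. So these bounds may be wrong, but typically by a relative error of only about $1/h$.

\section{Main algorithm}\label{sec:alg}

Our algorithm, \Alg, runs in \emph{local mode} if $\mF$ is downward-closed and in \emph{global mode} otherwise.

For rewards, let $U_t^h(a)=U(Z,N;h)$, where $N$ and $Z$ are the number and the sum of the rewards of $a$ observed before round $t$.

For consumption, pair $(a,j)$ is \emph{discovered} in the first round in which $a$ is seen to consume a positive amount of $j$. We then append $a$ to a list kept for $j$, and append $j$ to a list kept for $a$, breaking ties by index. If $a$ lands in position $i$ and $j$ in position $i'$, we fix
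\begin{align}\label{eq:haj}
h_{a,j}=\ell_{a,j}\sqrt{B_j/i},\qquad\text{where}\quad
\ell_{a,j}=\begin{cases}2+\ln i'&\text{in local mode,}\\2+\ln d&\text{in global mode.}\end{cases}
\end{align}
Let $L_t(a,j)=L(Z,N;h_{a,j})$, where $N$ and $Z$ refer to the observations of the pair made strictly after its discovery and before round $t$. Undiscovered pairs have $L_t(a,j)=0$.

Resource $j$ is \emph{low} in round $t$ if less than half of its pro-rata budget remains:
\begin{align}\label{eq:low}
B_j-\chi_{t-1}(j)<\frac{B_j}{2T}\,(T-t+1).
\end{align}
In local mode, atom $a$ is \emph{suspended} in round $t$ if $(a,j)$ was discovered before round $t$ for some low resource $j$. In global mode no atom is suspended. The feasible region in round $t$ is
\begin{align}\label{eq:Pt}
\mP_t=\left\{\vec x\in\mP:\ \vec L_t(j)\cdot\vec x\le B_j/T\ \text{ for all }j,\quad x(a)=0\ \text{ for all suspended }a\right\}.
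\end{align}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
{\bf Algorithm 1:} \Alg. In each round $t$:
\begin{enumerate}
\item {\bf Update} the estimates and the region $\mP_t$.
\item {\bf Choose the scale.} Let $h_t$ be the least integer $h\ge1$ with $T\max_{\vec x\in\mP_t}\vec U_t^h\cdot\vec x\le nh^2$.
\item {\bf Choose the marginals.} Find $\vec x_t\in\mP_t$ such that
\begin{align}\label{eq:cover}
T\,\vec U_t^{h_t}\cdot\vec z+h_t\sum_{a:\,z(a)>0}\frac{z(a)}{x_t(a)}
\ \le\ T\,\vec U_t^{h_t}\cdot\vec x_t+2nh_t\qquad\forall\vec z\in\mP_t.
\end{align}
\item {\bf Play} a random action $S_t\in\mF$ whose indicator vector $\vec Y_t$ has mean $\vec x_t$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 2 gives $h_t\le\lceil\sqrt T\rceil$. For Step 3, let $\mA_t$ be the set of coordinates that are positive somewhere on $\mP_t$. By first-order optimality, \eqref{eq:cover} holds at the maximizer over $\mP_t$ of
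\[ \Phi_t(\vec x)=(T/h_t)\,\vec U_t^{h_t}\cdot\vec x+\textstyle\sum_{a\in\mA_t}\ln x(a). \]
Step 4 may use any distribution with the right mean; negative correlation is not needed.

\begin{theorem}\label{thm:main}
For every instance of \SemiBwK, the regret of \Alg{} is at most
\begin{align*}
&O\left(\sqrt{n\,\OPT}+\OPT\sqrt{\gamma\ln(2\Delta)}\right)&&\text{if $\mF$ is downward-closed,}\\
&O\left(\sqrt{n\,\OPT}+\OPT\sqrt{\gamma\ln(2d)}\right)&&\text{for arbitrary $\mF$.}
\end{align*}
Here $\gamma=\max_js_j/B_j\le s/B\le n/B$, and the constants are absolute.
\end{theorem}

\begin{corollary}
If $\mF$ is a matroid, then \Alg{} achieves \eqref{eq:new} for all budgets and horizons.
\end{corollary}

\xhdr{Running time of the algorithm.}
Suppose linear functions can be optimized over $\mF$ in polynomial time. By the equivalence of optimization and separation \citep{GLS88}, we can then solve linear programs over $\mP_t$, and write any point of $\mP$ as a convex combination of at most $n+1$ actions. This handles Steps 2 and 4. Appendix~\ref{app:FW} reduces Step 3 to polynomially many linear programs. So a round takes time polynomial in $n$, $d$ and $T$, ignoring numerical precision as usual.

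\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\xhdr{Proof overview.}
We replace $\OPT$ by a fixed fractional solution $\vec x^*$, and then bound the errors of the estimates \eqref{eq:UL} on a single i.i.d.\ sequence. The main argument has two parts. The part on rewards shows that the algorithm competes with any points $\vec z_t\le\vec x^*$ that lie in the regions $\mP_t$, however these regions arise. The part on consumption shows that there are such points which keep a $1-O(\eps)$ fraction of each coordinate of $\vec x^*$ on average. Here
\[ \eps=\sqrt{\gamma\ell},\qquad\text{where $\ell=2+\ln\Delta$ in local mode and $\ell=2+\ln d$ in global mode.} \]
Note that $\ell_{a,j}\le\ell$ for all pairs.

For the analysis, we keep drawing outcome matrices forever after round $\tau$, treat all atoms as observed in these extra rounds, and keep extending the lists. Then every pair with $C(a,j)>0$ is discovered almost surely. Whether an atom is observed in a round is decided before that round's matrix is drawn. Hence, given the history up to any finite stopping time, the later observations of an atom are i.i.d.\ with their original law. We never use independence between different atoms.

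\subsection{Linear programs}

Call $\vec x^*$ \emph{feasible} if $\vec x^*\in\mP$ and $\vec C(j)\cdot\vec x^*\le B_j/T$ for all $j$. Its \emph{value} is $W=T\,\vec\mu\cdot\vec x^*$. The following is a variant of the standard relaxation of \citet{BKS18}.

\begin{lemma}\label{lem:LP}
Some feasible $\vec x^*$ has value $\OPT/(1+\gamma)$.
\end{lemma}
\begin{proof}
Fix a policy. Let $T\bar x(a)$ be the expected number of rounds $t\le\tau$ in which it chooses $a$. Counting rounds after $\tau$ as empty actions shows $\bar{\vec x}\in\mP$. The policy's expected reward is at most $T\vec\mu\cdot\bar{\vec x}$. Also $T\vec C(j)\cdot\bar{\vec x}=\E[\chi_\tau(j)]\le B_j+s_j$, so $\bar{\vec x}/(1+\gamma)$ is feasible. The feasible set is compact, convex and contains $\vec0$, and the lemma follows.
\end{proof}

\subsection{Concentration bounds}

Let $X_1,X_2,\ldots\in[0,1]$ be i.i.d.\ with mean $\nu>0$ and partial sums $Z_N$. Write $U_N=U(Z_N,N;h)$ and $L_N=L(Z_N,N;h)$. In the proofs, $y$ stands for $\nu N$. We use two elementary bounds, valid for $y_0>0$ and $\beta\in(0,1]$:
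\begin{align}\label{eq:sums}
\sum_{N\ge1:\ y\le y_0}\frac{y^\beta}N\le\frac{y_0^\beta}\beta,\qquad\qquad
\sum_{N:\ y>y_0}\frac1{yN}\le\frac2{y_0}.
\end{align}

\begin{lemma}\label{lem:U}
For every real $h\ge1$:
\begin{itemize}
\item[(a)] $\sum_{N\ge0}\E\left[\big((1-1/h)\nu-U_N\big)_+^2\right]\le29\nu$;
\item[(b)] $\sum_{N\ge0}\E\left[\big(U_N-(1+3/h)\nu\big)_+\right]\le24h$.
\end{itemize}
Both parts also hold, trivially, if $\nu=0$.
\end{lemma}
\begin{proof}
(a) Let $g_N=((1-1/h)\nu-U_N)_+\le\nu$. The term $N=0$ is at most $\nu$. By \eqref{eq:lower}, the events $Z_N<y/2$ contribute at most $\nu^2\sum_{N\ge1}e^{-y/8}\le8\nu$.

If $Z_N\ge y/2$, then $Ng_N\le(y-Z_N-r)_+$ with $r=y/h+\sqrt h\,(y/2)^{1/4}$. By \eqref{eq:lower} and $e^{-u}\le1/u$,
\[ \frac{\E[(y-Z_N-r)_+^2]}{N^2}\le\frac{2y}{N^2}\,e^{-r^2/(2y)}
\le\frac{2\nu}N\cdot\frac{2y}{r^2}
\le\frac{2\nu}N\min\left\{\frac{3\sqrt y}h,\ \frac{2h^2}y\right\}. \]
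By \eqref{eq:sums} with $y_0=h^2$, these terms sum to at most $2\nu(6+4)=20\nu$.

(b) The term $N=0$ vanishes. If $y\le h^2$, then $\mathrm{Var}(Z_N)\le y$ and Jensen's inequality give
\[ \E[(U_N-\nu)_+]\le(\sqrt y+\sqrt h\,y^{1/4})/N\le2\sqrt h\,y^{1/4}/N. \]
These terms sum to at most $8h$.

If $y>h^2$, then $m=\max(Z_N,y)$ satisfies $\sqrt h\,m^{1/4}\le m/h$. So $NU_N\le(1+1/h)m\le(1+1/h)y+2(Z_N-y)_+$, and
\[ N\big(U_N-(1+3/h)\nu\big)_+\le2(Z_N-y-y/h)_+\le2(Z_N-y)^4(h/y)^3. \]
Since $\E[(Z_N-y)^4]\le y+3y^2\le4y^2$, term $N$ is at most $8h^3/(yN)$. These terms sum to at most $16h$.
\end{proof}

\begin{lemma}\label{lem:L}
Let $p\ge2$ and $0<\eta\le1/23$.
\begin{itemize}
\item[(a)] If $h\ge p^{3/2}/\eta$, then $\xi=\sup_N(L_N/\nu-1)_+$ satisfies $\|\xi\|_p=O(\eta)$.
\item[(b)] If $h\le p^{3/2}/\eta$, then $G=\sum_{N\ge0}((1-2\eta)\nu-L_N)_+$ satisfies $\|G\|_p\le8p/\eta$.
\end{itemize}
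\end{lemma}
\begin{proof}
(a) Let $u>0$. If $\xi>u$, then $(1+u)\nu N<Z_N-\sqrt h\,Z_N^{1/4}$ for some $N\ge1$. For this $N$ we have $Z_N>h^{2/3}$. Moreover, $\nu N\le(1-\delta)Z_N$ holds both for $\delta=u/(1+u)$ and for $\delta=\sqrt h\,Z_N^{-3/4}$.

Suppose $u\le1$. Put $\sigma=h^{2/3}u^{-4/3}$, so that $\sqrt h\,\sigma^{-3/4}=u$ and $\sigma u^2=(hu)^{2/3}$. If $Z_N\ge\sigma$, apply \eqref{eq:upper} with $\delta=u/2$. If $4^{-i-1}\sigma\le Z_N<4^{-i}\sigma$ for an integer $i\ge0$, apply it with $\delta=4^{3i/4}u$ and threshold $4^{-i-1}\sigma$. Summing over the cases,
\[ \Pr[\xi>u]\le2\sum_{i\ge0}\exp\left(-2^i(hu)^{2/3}/8\right). \]
For $b>0$ we have $\int_0^\infty pu^{p-1}e^{-bu^{2/3}}du=b^{-3p/2}\int_0^\infty v^{3p/2}e^{-v}dv\le(3p/(2b))^{3p/2}$. Therefore
\[ \int_0^1pu^{p-1}\Pr[\xi>u]\,du\le4h^{-p}(12p)^{3p/2}\le4\,(42\eta)^p. \]

Suppose $u>1$. Then $\varphi(u/(1+u))=\ln(1+u)-u/(1+u)\ge\frac14\ln(1+u)$. By \eqref{eq:upper} with threshold $h^{2/3}$, we get $\Pr[\xi>u]\le(1+u)^{-q}$, where $q=h^{2/3}/4\ge p\,\eta^{-2/3}/4\ge2p$. Hence
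\[ \int_1^\infty pu^{p-1}\Pr[\xi>u]\,du\le\frac p{q-p}\,2^{p-q}\le2^{-q/2}\le\left(2^{-\eta^{-2/3}/8}\right)^p. \]
The two integrals add up to $\E[\xi^p]$, and $2^{-\eta^{-2/3}/8}=O(\eta)$.

(b) The map $Z\mapsto(Z-\sqrt h\,Z^{1/4})_+$ is nondecreasing. Evaluating it at $\min(Z_N,y)$ gives $NL_N\ge y-(y-Z_N)_+-\sqrt h\,y^{1/4}$. Hence
\[ G\le1+\sum_{N\ge1}\frac{(y-Z_N-\eta y)_+}N+\sum_{N\ge1}\frac{(\sqrt h\,y^{1/4}-\eta y)_+}N. \]
In the last sum only $y\le(\sqrt h/\eta)^{4/3}$ matters, so by \eqref{eq:sums} it is at most $4h^{2/3}\eta^{-1/3}\le4p/\eta$. By \eqref{eq:lower}, $\Pr[y-Z_N-\eta y>u]\le e^{-\eta^2y/2}e^{-u^2/(2y)}$, so
$\|(y-Z_N-\eta y)_+\|_p\le\sqrt{py}\,e^{-\eta^2y/(2p)}$.
By Minkowski's inequality, the first sum has $p$-norm at most
$\sqrt p\int_0^\infty y^{-1/2}e^{-\eta^2y/(2p)}dy=\sqrt{2\pi}\,p/\eta$.
\end{proof}

\subsection{Analysis of rewards and resource consumption}

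Fix any feasible $\vec x^*$, and let $W$ be its value. A \emph{witness} is a sequence of random vectors $\vec z_1,\dots,\vec z_T$ with $\vec0\le\vec z_t\le\vec x^*$, such that $\vec z_t\in\mP_t$ for $t\le\tau$ and $\vec z_t=\vec0$ for $t>\tau$. A witness may depend on the future.

\subsubsection{Rewards}

\begin{lemma}\label{lem:rew}
For every witness,
$\ \E[\rew]\ge W-53\sqrt{nW}-2\,\E\big[\sum_{t\le T}\vec\mu\cdot(\vec x^*-\vec z_t)\big]$.
\end{lemma}
\begin{proof}
The bound is trivial if $W<n$. Otherwise put $h=\sqrt{W/n}\ge1$, so that $W=nh^2$ and $nh=\sqrt{nW}$. This is the scale we would use if $W$ were known. Write $\vec U_t=\vec U_t^h$.

\emph{Step 1: the scale $h_t$ is as good as $h$.} Fix $t\le\tau$ and let
$A_t=T\,\vec U_t\cdot\vec z_t+h\sum_{a:z_t(a)>0}z_t(a)/x_t(a)$.
We claim that
\begin{align}\label{eq:scale}
W-T\,\vec U_t\cdot\vec x_t\le2(W-A_t)_++8nh.
\end{align}
Let $Q$ be the right-hand side of \eqref{eq:cover}, and let $Q^*=T\,\vec U_t\cdot\vec x_t+2nh$. The definition of $h_t$ gives $Q\le nh_t(h_t+2)$. By \eqref{eq:cover}, monotonicity of $U$ and minimality of $h_t$,
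\[ Q\ge T\max_{\vec z\in\mP_t}\vec U_t^{h_t}\cdot\vec z\ge n(h_t-1)^2. \]
Recall that $U/h$ is nonincreasing in $h$. If $h_t\ge h$, then $Q^*\ge(h/h_t)Q\ge nh(h_t-2)\ge W-2nh$, and \eqref{eq:scale} follows.

If $h_t<h$, then \eqref{eq:cover} with $\vec z=\vec z_t$ gives $A_t\le(h/h_t)Q\le nh(h_t+2)$. That is, $nh(h-h_t)\le W-A_t+2nh$. Since $Q^*\ge Q$ in this case,
\[ W-Q^*\le n\left(h^2-(h_t-1)^2\right)\le2nh(h-h_t+1)\le2(W-A_t)+6nh. \]
This proves \eqref{eq:scale}.

\emph{Step 2: underestimates.} Let $g_t(a)=((1-1/h)\mu(a)-U_t(a))_+$, so that $\mu(a)-U_t(a)\le\mu(a)/h+g_t(a)$. For $x>0$ we have $Tg-h/x\le T^2g^2x/(4h)$. Using $\vec z_t\le\vec x^*$ and $W/h=nh$,
\[ (W-A_t)_+\le T\,\vec\mu\cdot(\vec x^*-\vec z_t)+nh+\frac{T^2}{4h}\sum_ax^*(a)\,x_t(a)\,g_t(a)^2. \]
The event $t\le\tau$ and the number $g_t(a)$ are determined before $\vec Y_t$ is sampled. Among the rounds with $Y_t(a)=1$, each observation count $N$ occurs at most once. So Lemma~\ref{lem:U}(a) gives
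\[ \E\Big[\sum_{t\le\tau}x_t(a)g_t(a)^2\Big]=\E\Big[\sum_{t\le\tau}Y_t(a)g_t(a)^2\Big]\le29\mu(a). \]
Divide \eqref{eq:scale} by $T$ and sum over $t\le\tau$. For each $t>\tau$, add the identity $W/T=\vec\mu\cdot(\vec x^*-\vec z_t)$. We obtain
\begin{align}\label{eq:under}
W-\E\Big[\sum_{t\le\tau}\vec U_t\cdot\vec x_t\Big]
\le2\,\E\Big[\sum_{t\le T}\vec\mu\cdot(\vec x^*-\vec z_t)\Big]+10nh+\tfrac{29}2nh.
\end{align}

\emph{Step 3: overestimates.} Let $R=\E[\sum_{t\le\tau}\vec\mu\cdot\vec Y_t]$. The same counting argument with Lemma~\ref{lem:U}(b) gives
\[ \E\Big[\sum_{t\le\tau}\vec U_t\cdot\vec x_t\Big]=\E\Big[\sum_{t\le\tau}\vec U_t\cdot\vec Y_t\Big]\le(1+3/h)R+24nh. \]
Only the last round can be forfeited, so $\E[\rew]\ge R-n\ge R-nh$. If $R>W$ we are done. Otherwise $3R/h\le3nh$, and the lemma follows from \eqref{eq:under}.
\end{proof}

\subsubsection{Resource consumption}

Assume $0<\eps\le1/23$. For each resource $j$, define its largest excess over an even pace:
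\[ E_j=\max_{0\le t\le\tau}\left(\chi_t(j)-tB_j/T\right)\ \ge0. \]

\begin{lemma}\label{lem:pace}
$\|E_j\|_\ell=O(\eps B_j)$ for every resource $j$.
\end{lemma}
\begin{proof}
Assume $s_j\ge1$, since otherwise $E_j=0$. Let $S'_u$ be the set of atoms $a\in S_u$ such that $(a,j)$ was discovered before round $u$. Let $\bar\chi_t=\sum_{u\le t}\sum_{a\in S'_u}C(a,j)$. We claim that there are random variables $M_1,M_2,G\ge0$, each with $\ell$-norm $O(\eps B_j)$, such that for all $t\le\tau$,
\begin{align}
\chi_t(j)&\le s_j+(1+\eps)\bar\chi_t+M_1,\label{eq:c1}\\
(1-2\eps)\bar\chi_t&\le\textstyle\sum_{u\le t}\vec L_u(j)\cdot\vec Y_u+G,\label{eq:c2}\\
\textstyle\sum_{u\le t}\vec L_u(j)\cdot\vec Y_u&\le(1+\eps)\,tB_j/T+M_2.\label{eq:c3}
\end{align}
Chaining these proves the lemma, because $s_j\le\gamma B_j\le\eps B_j$ and $(1+\eps)^2/(1-2\eps)=1+O(\eps)$.

\emph{Proof of \eqref{eq:c1}.} An atom consumes at most one unit of $j$ up to and including the round of discovery. This accounts for $s_j$. The remaining consumption in round $u$ lies in $[0,s_j]$, and has mean $\sum_{a\in S'_u}C(a,j)$ given the past and $S_u$. Divide by $s_j$ and apply \eqref{eq:ville} with $\theta=\eps$. This gives $\|M_1\|_\ell\le s_j\ell/\eps\le\eps B_j$.

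\emph{Proof of \eqref{eq:c2}.} For $i\le s_j$, let $\eps_i=\sqrt{i\ell/B_j}\le\eps$. Condition on the history up to the round in which the $i$-th atom $a$ joins the list of $j$. Then $a$ and $h_{a,j}$ are fixed, and $h_{a,j}\le\ell\sqrt{B_j/i}=\ell^{3/2}/\eps_i$. Apply Lemma~\ref{lem:L}(b) to the later observations of $(a,j)$, with $p=\ell$ and $\eta=\eps_i$, and call the resulting sum $G_i$. Then \eqref{eq:c2} holds with $G=\sum_iG_i$, and
\[ \|G\|_\ell\le\sum_{i\le s_j}8\sqrt{\ell B_j/i}\le16\sqrt{\ell s_jB_j}\le16\,\eps B_j. \]

\emph{Proof of \eqref{eq:c3}.} The variable $\vec L_u(j)\cdot\vec Y_u$ lies in $[0,s_j]$. Its mean given the past is $\vec L_u(j)\cdot\vec x_u\le B_j/T$. Apply \eqref{eq:ville} as before.
\end{proof}

\begin{lemma}\label{lem:witness}
There is a witness such that $\E\big[\sum_{t\le T}(x^*(a)-z_t(a))\big]=O(\eps T\,x^*(a))$ for every atom $a$.
\end{lemma}
\begin{proof}
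For $j\in\Gamma(a)$, let $\xi_{a,j}=\sup_t\,(L_t(a,j)/C(a,j)-1)_+$. By \eqref{eq:haj}, $h_{a,j}\ge\ell_{a,j}/\sqrt\gamma\ge\ell_{a,j}^{3/2}/\eps$. So Lemma~\ref{lem:L}(a) gives
\begin{align}\label{eq:xi}
\|\xi_{a,j}\|_{\ell_{a,j}}=O(\eps),\quad\text{conditionally on the history up to the discovery of $(a,j)$.}
\end{align}

\emph{Global mode.} Let $\zeta_j=\frac T{B_j}\sum_{a:\,j\in\Gamma(a)}x^*(a)\,C(a,j)\,\xi_{a,j}$ and $\zeta=\max_j\zeta_j$. Put $\vec z_t=\vec x^*/(1+\zeta)$ for $t\le\tau$. This point lies in $\mP_t$, because $\vec0\in\mP$ and $\vec L_t(j)\cdot\vec x^*\le(1+\zeta_j)B_j/T$. The weights in $\zeta_j$ sum to at most $1$, so $\|\zeta_j\|_\ell=O(\eps)$ by \eqref{eq:xi}. Claim~\ref{cl:max} gives $\E[\zeta]=O(\eps)$.

If $\tau<T$, then $\chi_\tau(j)>B_j$ for some $j$, and so $T-\tau<TE_j/B_j$. By Lemma~\ref{lem:pace} and Claim~\ref{cl:max}, $\E[T-\tau]=O(\eps T)$. Finally, $\sum_t(x^*(a)-z_t(a))\le x^*(a)\,(T\zeta+T-\tau)$.

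\emph{Local mode.} Let $\xi_a=\max_{j\in\Gamma(a)}\xi_{a,j}$, where an empty maximum is $0$. For $t\le\tau$, put $z_t(a)=0$ if $a$ is suspended, and $z_t(a)=x^*(a)/(1+\xi_a)$ otherwise. Then $\vec z_t\in\mP$ by downward closure, and $\vec L_t(j)\cdot\vec z_t\le\vec C(j)\cdot\vec x^*\le B_j/T$. So $\vec z_t\in\mP_t$. Let $D_a$ be the number of rounds $t\le\tau$ in which $a$ is suspended. Then
\[ \textstyle\sum_{t\le T}(x^*(a)-z_t(a))\le x^*(a)\,\big(T\xi_a+D_a+(T-\tau)\big), \]
and we bound the three terms in turn.

First, apply \eqref{eq:xi} at the time when the $i'$-th resource joins the list of $a$. The corresponding variable $\xi_{a,j}$ has $(2+\ln i')$-norm $O(\eps)$. So $\E[\xi_a]=O(\eps)$ by Claim~\ref{cl:max}.

Second, if $j$ is low in round $t$, then \eqref{eq:low} gives
$E_j\ge\chi_{t-1}(j)-(t-1)B_j/T>\frac{B_j}{2T}(T-t+1)$.
So every round $t$ in which $a$ is suspended satisfies $T-t+1<2T\max_{j\in\Gamma(a)}E_j/B_j$, and $D_a$ is at most this quantity. Since $|\Gamma(a)|\le\Delta$, Lemma~\ref{lem:pace} and Claim~\ref{cl:max} give $\E[D_a]=O(\eps T)$.

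Third, we show that $T-\tau\le2\gamma T\le2\eps T$ almost surely. Suppose $\chi_\tau(j)>B_j$. Let $t\le\tau$ be the last round in which $j$ is not low; round $1$ is one such round. An atom that consumes a positive amount of $j$ in some round $u\in[t,\tau]$ is suspended in rounds $u+1,\dots,\tau$. So at most $s_j$ units of $j$ are consumed in rounds $t,\dots,\tau$. Hence
\[ s_j>B_j-\chi_{t-1}(j)\ge\frac{B_j}{2T}(T-t+1)\ge\frac{B_j}{2T}(T-\tau).\qedhere \]
\end{proof}

\subsection{Putting it all together}

For every feasible $\vec x^*$ with value $W$, we have
\begin{align}\label{eq:final}
\E[\rew]\ge W-O\big(\sqrt{nW}+\eps W\big).
\end{align}
If $0<\eps\le1/23$, this follows from Lemmas~\ref{lem:rew} and~\ref{lem:witness}. If $\eps>1/23$, it is trivial. If $\eps=0$, nothing is ever consumed, and Lemma~\ref{lem:rew} applies with $\vec z_t=\vec x^*$.

Now take $\vec x^*$ from Lemma~\ref{lem:LP}. Then $W\le\OPT$ and $\OPT-W\le\min(1,\gamma)\,\OPT\le\eps\,\OPT$. Together with \eqref{eq:final}, this proves Theorem~\ref{thm:main}.\qed

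\section{Lower bounds}\label{sec:LB}

\begin{theorem}\label{thm:LB}
There are absolute constants $c,B_0>0$ with the following property. Fix integers $n\ge s\ge2$ and $d\ge\Delta\ge1$, reals $B\ge B_0$ and $V\ge1$, and any algorithm. Consider instances with $n$ atoms, $d$ resources of budget $B$, any horizon and $\OPT\le V$, in which each resource is used by at most $s$ atoms.
\begin{itemize}
\item[(a)] On some such instance, with a cardinality constraint and at most $\Delta$ resources used by each atom, regret is at least
\[ c\,\min\left\{V,\ \sqrt{nV}+V\sqrt{s\ln(2\Delta)/B}\right\}. \]
\item[(b)] If $n\ge sd$ and arbitrary action sets are allowed, the same bound holds with $\ln(2d)$ in place of $\ln(2\Delta)$, on an instance in which each atom uses at most one resource.
\end{itemize}
\end{theorem}

It suffices to treat the two summands separately. With $n\ge2$ arms and $T$ rounds, every bandit algorithm has regret $\Omega(\min\{T,\sqrt{nT}\})$ on some instance with i.i.d.\ Bernoulli rewards \citep[proof of Theorem~5.1]{ACFS02}. Taking $T=\lfloor V\rfloor$, actions of size at most $1$ and no consumption gives the first summand.

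For the second summand, we let actions differ only in consumption, as \citet{BKS18} do. We hide the difference in one of many resources, and analyze this by the standard second-moment method for mixtures. A tight horizon forces the algorithm to spend many units of budget on each sample.

\xhdr{Construction.}
Let $K$ be a sufficiently large absolute integer, and let $B_0=K^{9/2}$. Choose integers $1\le k\le s/2$ and $1\le D\le\Delta$ that maximize $k\ln(2D)$ subject to $k\ln(2D)\le B/B_0$. The pair $(1,1)$ is allowed, and increasing $k$ or $D$ by one at most doubles the product. So $k\ln(2D)=\Omega(\min\{s\ln(2\Delta),B\})$. Put $m=B/k$, and define $\eta>0$ by $m\eta^2=\sqrt K\ln(2D)$. Then
\begin{align}\label{eq:LBpar}
\eta\le K^{-2},\qquad 1/m\le2\eta K^{-5/2},\qquad
\eta=\Omega\left(\min\left\{1,\sqrt{s\ln(2\Delta)/B}\right\}\right).
\end{align}
Let $T=(K+1)H$, where the integer $H$ is so large that $p:=m/(KH)\le1/4$ and $\rho:=V/(kT)\le1$.

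Actions are the sets of at most $k$ atoms. There are two disjoint \emph{groups} of $k$ atoms each, and these atoms have deterministic reward $\rho$. All other atoms earn and consume nothing. Thus $\OPT\le V$. In each round, each group draws a vector of $D$ Bernoulli variables, and every atom in the group consumes this vector of resources $1,\dots,D$. All these variables are independent. An instance is specified by a \emph{good} group $i\in\{1,2\}$ and a resource $J\le D$. Resource $J$ has mean $p$ in the good group and $p(1+\eta)$ in the other group. Every other resource $j\le D$ has mean $q:=p(1-\eta)$ in both groups.

We measure reward in units of $\rho k=V/T$, the reward of a full group.

\begin{lemma}\label{lem:LBopt}
In each of these instances, $\OPT$ is at least $KH-\eta H/32$ units.
\end{lemma}
\begin{proof}
Always play the good group. Ignoring the horizon and the other resources, let $\tau_j$ be the round in which the budget of $j\le D$ is first exceeded. The $\tau_j$ are independent, and each is a sum of $m'=\lfloor m\rfloor+1$ i.i.d.\ geometric variables. The reward is
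\[ \min\{T,\ \min_j\tau_j-1\}\ \ge\ \tau_J-1-(\tau_J-T)_+-\sum_{j\ne J}(\tau_J-\tau_j)_+. \]
We have $KH\le\E[\tau_J]\le KH+1/p\le T-H/2$ and $\mathrm{Var}(\tau_J)\le2m/p^2$. Since $(u-b)_+\le u^2/(4b)$ for $b>0$, we get $\E[(\tau_J-T)_+]\le m/(p^2H)=K^2H/m$.

A geometric variable $X$ with success probability $r$ satisfies $\E[e^{\lambda X}]=r/(e^{-\lambda}-1+r)\le(1-\lambda/r)^{-1}$ for all real $\lambda<r$. With $\lambda=\eta p/2$ and $j\ne J$, this gives
\[ \E\left[e^{\lambda(\tau_J-\tau_j)}\right]
\le\left[\left(1-\tfrac\eta2\right)\left(1+\tfrac{\eta/2}{1-\eta}\right)\right]^{-m'}
\le(1+\eta^2/4)^{-m}\le e^{-m\eta^2/5}=(2D)^{-\sqrt K/5}. \]
Also $u_+\le e^{\lambda u}/\lambda$ and $1/\lambda=2KH/(\eta m)\le\eta KH$. So $\sum_{j\ne J}\E[(\tau_J-\tau_j)_+]\le\eta KH\,2^{-\sqrt K/5}$.

Finally, $1\le1/p=KH/m$. The expected reward therefore falls short of $KH$ by at most $KH\big((K+1)/m+\eta\,2^{-\sqrt K/5}\big)$. By \eqref{eq:LBpar}, this is at most $\eta H/32$ for large $K$.
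\end{proof}

\begin{lemma}\label{lem:LBalg}
If $(i,J)$ is uniformly random, every algorithm earns at most $KH-\eta H/16$ units in expectation.
\end{lemma}
\begin{proof}
Let $kX$ be the total number of plays of group atoms in rounds $t\le\tau$, so the reward is at most $X$. Let $X'\in[0,2H]$ be the part of $X$ from the first $2H$ rounds, and let $X''$ be the part of $X'$ outside the good group. The horizon and the bound $\chi_\tau(J)\le B+k$ give, respectively,
\begin{align}\label{eq:LBtwo}
\E[X]\le\E[X']+(K-1)H,\qquad\quad \E[X]+\eta\,\E[X'']\le(m+1)/p=KH+KH/m.
\end{align}
If $\E[X']\le H/2$, the first inequality suffices. So assume $\E[X']>H/2$.

Consider the full outcome matrices of the first $2H$ rounds. Let $P_0$ be their law when all the Bernoulli means equal $q$. Let $P_i$ be their law when group $i$ is good and $J$ is uniform. Fix $i$, and let $\Lambda_J$ be the likelihood ratio of instance $(i,J)$ with respect to $P_0$. Under $P_0$, the $\Lambda_J$ are independent with mean $1$. Since $q(1-q)\ge p/2$,
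\[ \E_0[\Lambda_J^2]=\left[\left(1+\frac{p^2\eta^2}{q(1-q)}\right)\left(1+\frac{4p^2\eta^2}{q(1-q)}\right)\right]^{2H}
\le e^{20Hp\eta^2}=(2D)^\theta,\qquad\theta:=20/\sqrt K\le1. \]
By Bernoulli's inequality, $\frac1D\sum_J\Lambda_J$ has variance at most $((2D)^\theta-1)/D\le2\theta$. So the total variation distance between $P_i$ and $P_0$ is at most $\frac12\sqrt{2\theta}$, which is at most $1/24$ for large $K$.

Both $X'$ and each group's part of it lie in $[0,2H]$, and are functions of these matrices and the algorithm's coins. Averaging over $i$,
\[ \E[X'']\ \ge\ \tfrac12\E_0[X']-\tfrac{2H}{24}\ \ge\ \tfrac12\E[X']-\tfrac{3H}{24}\ \ge\ H/8. \]
By \eqref{eq:LBpar}, $KH/m\le\eta H/16$ for large $K$. The second inequality in \eqref{eq:LBtwo} now gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
By Lemmas~\ref{lem:LBopt} and~\ref{lem:LBalg}, some instance has regret at least $\eta H/32$ units, that is, $\eta V/(32(K+1))$. With \eqref{eq:LBpar}, this gives the second summand in (a).

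For (b), run the construction with $d$ in place of $\Delta$. Split each group atom into $D$ atoms, each with reward $\rho/D$ and one coordinate of the consumption vector. This takes $2kD\le sd\le n$ atoms, and each resource is still used by at most $2k\le s$ atoms. Let the two enlarged groups be the only nonempty actions. The result is the previous problem with the algorithm restricted to full groups. The policy in Lemma~\ref{lem:LBopt} obeys this restriction, so both lemmas still apply.
\end{proof}

\section{Applications and special cases}\label{sec:apps}

We revisit the applications of \citet{SS18}. None of the bounds below needs the budget to grow with $n$ or $T$.

\xhdr{Dynamic pricing.}
A seller has $B$ units of each of $d$ products and a finite set $S\subset[0,1]$ of prices. Each buyer has an i.i.d.\ vector of valuations, and buys one unit of every offered product whose price is at most its valuation. Atoms are product--price pairs, and an action contains at most one atom per product. Thus $n=d|S|$, $s\le|S|$ and $\Delta=1$. Since $\OPT\le dB$, the second term of \eqref{eq:new} is dominated by the first, and regret is
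\[ O\big(\sqrt{d|S|\,\OPT}\big)\le O\big(d\sqrt{|S|B}\big). \]
This remains true under any downward-closed restriction on what may be offered together. In comparison, \eqref{eq:old} gives $\tilde O(d\sqrt{d|S|B}+\sqrt{d|S|T})$.

We can also allow shared resources and drop the restriction to finitely many prices, using price discretization in the spirit of \citet{BKS18}.

\begin{corollary}
Suppose there are $m$ products and all budgets equal $B\ge1$. A sale of a product consumes one unit of each resource in a fixed nonempty set of size at most $\Delta$, and each resource serves at most $w$ products. The sets of products that may be offered form a downward-closed family. Then \Alg{} on a suitable price grid has regret
$O\big(mB^{2/3}(w\ln(2\Delta))^{1/3}\big)$
against the best policy with arbitrary prices in $[0,1]$.
\end{corollary}
\begin{proof}
Let $\kappa=w\ln(2\Delta)$. Revenue is at most $mB$, so assume $\kappa<B$. Use the multiples of $1/q$ as prices, where $q=\lceil(B/\kappa)^{1/3}\rceil$. Let $F_i(p)$ be the probability that product $i$ sells when offered at price $p$.

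Fix a policy with arbitrary prices, and take its offer in a uniformly random round of $[T]$ (the empty offer if it has stopped). Round each price $p$ of a product $i$ down to a grid price $p'$. Keep the product with probability $F_i(p)/F_i(p')$, where $0/0=0$. Let $\bar{\vec x}\in\mP$ be the mean of the resulting action.

The expected sales of each product are unchanged. Over $T$ rounds they total at most $B+1\le2B$ per product and $B+w$ per resource. So rounding loses at most $2mB/q$ in revenue. The point $\bar{\vec x}/(1+w/B)$ is feasible, has value at most $2mB$, and loses at most $2mw$ more. Apply \eqref{eq:final} with $n=m(q+1)$ and $s\le w(q+1)$. Regret is $O(mB/q+mw+m\sqrt{q\kappa B})=O(mB^{2/3}\kappa^{1/3})$.
\end{proof}

\xhdr{Dynamic assortment.}
Now prices are fixed, and the seller offers at most $k$ of the $d$ products. Here $n=d$, $s\le1$, $\Delta=1$ and $\OPT\le\min(dB,kT)$. Regret is $O(\sqrt{d\,\OPT})\le O(\min\{d\sqrt B,\sqrt{kdT}\})$. \citet{SS18} obtain $\tilde O(d\sqrt{dB}+\sqrt{dT})$, and $\tilde O(k\sqrt{dT})$ when $B=\Omega(T)$.

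\xhdr{Repeated auctions.}
An auctioneer tunes $r$ simultaneous auctions, each with a parameter from a finite set $S$, and has $B$ units of each product. Suppose each product is sold in at most $w$ auctions and each auction sells at most $\Delta$ products. Then $n=r|S|$ and $s\le w|S|$, so regret is
$O\big(\sqrt{r|S|\,\OPT}+\OPT\sqrt{w|S|\ln(2\Delta)/B}\big)$.
For a bidder with one budget who bids from $S$ in $r$ auctions, we have $d=1$, and regret is $O\big(\sqrt{r|S|\,\OPT}+\OPT\sqrt{r|S|/B}\big)$.

\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{AL99}
N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.

\bibitem[Agarwal et~al.(2014)]{AHK14}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. In \emph{ICML}, 2014.

\bibitem[Agrawal and Devanur(2014)]{AD14}
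S.~Agrawal and N.~Devanur. Bandits with concave rewards and convex knapsacks. In \emph{ACM EC}, 2014.

\bibitem[Audibert and Bubeck(2009)]{AB09}
J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Audibert et~al.(2014)]{ABL14}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Computing}, 32(1), 2002.

\bibitem[Badanidiyuru et~al.(2018)]{BKS18}
A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{J. ACM}, 65(3), 2018. Preliminary version in FOCS 2013.

\bibitem[Foster et~al.(2020)]{FGMZ20}
D.~Foster, C.~Gentile, M.~Mohri, and J.~Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.

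\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Immorlica et~al.(2022)]{ISSS22}
N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 69(6), 2022. arXiv:1811.11881.

\bibitem[Kesselheim et~al.(2014)]{KRTV14}
T.~Kesselheim, K.~Radke, A.~T\"onnis, and B.~V\"ocking. Primal beats dual on online packing LPs in the random-order model. In \emph{STOC}, 2014.

\bibitem[Kveton et~al.(2015)]{KWAS15}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. In \emph{AISTATS}, 2015.

\bibitem[Liu et~al.(2022)]{LXWF22}
Q.~Liu, W.~Xu, S.~Wang, and Z.~Fang. Combinatorial bandits with linear constraints: beyond knapsacks and fairness. In \emph{NeurIPS}, 2022.

\bibitem[Neu(2015)]{Neu15}
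G.~Neu. First-order regret bounds for combinatorial semi-bandits. In \emph{COLT}, 2015.

\bibitem[Qin and Zhang(2026)]{QZ26}
H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

\bibitem[Sankararaman and Slivkins(2018)]{SS18}
K.~A. Sankararaman and A.~Slivkins. Combinatorial semi-bandits with knapsacks. In \emph{AISTATS}, 2018. arXiv:1705.08110.

\bibitem[Sankararaman and Slivkins(2021)]{SS21}
K.~A. Sankararaman and A.~Slivkins. Bandits with knapsacks beyond the worst case. In \emph{NeurIPS}, 2021. arXiv:2002.00253.

\bibitem[Ye et~al.(2025)]{YWLL25}
Z.~Ye, R.~Wang, X.~Liu, and S.~Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247, 2025.

\end{thebibliography}

\appendix
\section{Computing the marginals}\label{app:FW}

We find a point satisfying \eqref{eq:cover} by Frank--Wolfe steps on $\Phi_t$. Similar procedures appear in \citet{AHK14} and \citet{QZ26}.

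If $\mA_t$ is empty, take $\vec x_t=\vec0$. Otherwise, for each $a\in\mA_t$ find a point of $\mP_t$ that maximizes coordinate $a$, and let $\vec x$ be the average of these points. Then $\Phi_t(\vec x)$ is within $nT+n\ln n$ of the maximum.

One linear program checks \eqref{eq:cover} for the current $\vec x$. Suppose it returns a violating point $\vec z$. Put
\[ r=\textstyle\sum_{a\in\mA_t}z(a)/x(a),\qquad
g=(T/h_t)\,\vec U_t^{h_t}\cdot(\vec z-\vec x)+r-|\mA_t|. \]
Then $g>n$ and $r\le g+n+nT\le g(T+2)$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, every $\alpha\in[0,1/2]$ satisfies
\[ \Phi_t(\vec x+\alpha(\vec z-\vec x))-\Phi_t(\vec x)\ \ge\ \alpha g-\alpha^2(r^2+n)\ \ge\ \alpha g-2\alpha^2g^2(T+2)^2. \]
The step $\alpha=1/(4g(T+2)^2)$ increases $\Phi_t$ by at least $1/(8(T+2)^2)$. So \eqref{eq:cover} holds after $O(nT^2(T+\ln n))$ steps.

\end{document}
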